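# On Integer Programming and the Necessity of Bounded Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunningham and Geelen gave a pseudopolynomial-time algorithm for $\max(c^tx : Ax=b,\ x\ge 0,\ x\in\mathbf Z^n)$ when $A$ is non-negative and its column-matroid has bounded branch-width. We prove two converses. First, unless $\mathrm{FPT}=\mathrm{W}[1]$, no such algorithm exists for any recursively enumerable class of rational matroids that is closed under parallel extension and has unbounded branch-width. Second, for every rational matroid $M$ of branch-width $k\ge3$ and every $\varepsilon>0$, monotone circuits that decide feasibility over parallel extensions of $M$ need size $d^{k-1-\varepsilon}$ in the worst case. Here $d$ is the largest entry of $A$ and $b$.

## 1 Introduction

Let $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf Z^m$ be non-negative, and let $c\in\mathbf Z^n$. We study two problems.

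(IPF) Decide whether $(Ax=b,\ x\ge0)$ has an integer solution.

(IP) Maximize $c^tx$ over the integer solutions of $(Ax=b,\ x\ge0)$.

We assume that $A$ has no zero column, and write $M(A)$ for its column-matroid and $d$ for the largest entry of $[A,b]$. An algorithm is *pseudopolynomial* if its running time is polynomial in $d$ and the length of the input. Papadimitriou [18] gave such an algorithm for matrices of bounded rank. Cunningham and Geelen [3] asked which properties of $M(A)$ make integer programming tractable, and proved the following result.

**Theorem 1 (Cunningham and Geelen).** *For each fixed $k$, (IP) has a pseudopolynomial algorithm on the non-negative instances in which $M(A)$ has branch-width at most $k$.*

We show, under a standard assumption, that bounded branch-width is the only such property among those that are unaffected by repeating a column.

Call a matroid *rational* if it is loopless and representable over $\mathbf Q$. A *parallel extension* of $M$ is obtained by adding any number of elements, each parallel to an element of $M$. The assumption $\mathrm{FPT}\ne\mathrm W[1]$ says that we cannot test a graph $H$ for a clique of size $h$ in time $f(h)|V(H)|^{O(1)}$ with $f$ computable; see [4].

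**Theorem 2.** *Assume that $\mathrm{FPT}\ne\mathrm W[1]$. Let $\mathcal M$ be a recursively enumerable class of rational matroids that is closed under parallel extension. Then the following are equivalent.*

1. *$\mathcal M$ has bounded branch-width.*
2. *(IP) has a pseudopolynomial algorithm on non-negative instances with $M(A)\in\mathcal M$.*
3. *(IPF) has a pseudopolynomial algorithm on non-negative instances with $M(A)\in\mathcal M$.*

This covers every class of rational matroids defined by excluding finitely many simple minors, but $\mathcal M$ need not be minor-closed. In Section 6 we show that the equivalence fails if $\mathrm{FPT}=\mathrm W[1]$, and that the closure hypothesis cannot be omitted. Under the Exponential Time Hypothesis (ETH) of [13] we get a statement about individual matroids, which makes enumerability unnecessary.

**Theorem 3.** *Assume ETH. For each $\alpha$ there is an integer $k$ with the following property. If $M$ is any rational matroid of branch-width at least $k$, then (IPF) cannot be solved in $O((m+n+d)^\alpha)$ time on non-negative instances in which $M(A)$ is a parallel extension of $M$.*

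Our value of $k$ comes from Ramsey's theorem and is enormous. For dynamic programming we obtain an exponent that is linear in $k$, with no complexity assumption.

For $\xi\in\{0,1\}^n$, call column $j$ *available* if $\xi_j=1$. Let $f_{A,b}(\xi)$ be $1$ if (IPF) has a solution that uses only available columns, and $0$ otherwise. A *monotone real circuit* [19] is a circuit in which each gate applies an arbitrary non-decreasing function $\mathbf R^2\to\mathbf R$, such as maximum, minimum or addition. Its *size* is its number of nodes. For branch-width $k$, the feasibility algorithm in [3] fills a table using only "and" and "or". It thereby gives a monotone circuit for $f_{A,b}$ of size $O((d+1)^{2k}n)$.

**Theorem 4.** *Let $M$ be a rational matroid of branch-width $k\ge3$, and let $\varepsilon>0$. There are non-negative instances $(A,b)$, with $d$ arbitrarily large and $n=O(d)$, such that $M(A)$ is a parallel extension of $M$ and every monotone real circuit for $f_{A,b}$ has size at least $d^{k-1-\varepsilon}$.*

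The exponent $k-1$ cannot be increased in general. Take $M=U_{2k-2,3k-3}$, which has branch-width $k$. With $O(nd)$ gates we can compute the possible contributions of each parallel class, and the contributions of $k-1$ classes determine the rest. So $O(nd+d^{k-1})$ gates suffice.

The closest earlier result is due to Fomin, Panolan, Ramanujan and Saurabh [5]. Under the Strong Exponential Time Hypothesis, they rule out time $f(k)(d+1)^{(1-\varepsilon)k}(mn)^{O(1)}$ on the class of *all* non-negative matrices of branch-width $k$. Their reduction chooses the matroid, whereas in our theorems the matroid is prescribed.

Theorem 2 is analogous to the tree-width dichotomies for constraint satisfaction of Grohe, Schwentick and Segoufin [12] and Grohe [11]. Those results rest on the grid theorem for graphs. There is also a grid theorem for matroids over a fixed finite field [8], but uniform matroids show that a rational matroid of large branch-width need not contain a large grid. Moreover, a matroid may restrict the representations of its uniform minors, so we must handle every representation. We do so by adapting *interference alignment*, a technique from information theory. We use no grid theorem.

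For graphs, Marx [15] proved a nearly optimal lower bound under ETH. We leave open even the following weaker analogue.

*Problem 1.* Does Theorem 3 hold with $k$ bounded by a polynomial in $\alpha$?

## 2 Branch-Width

Let $M$ be a matroid on $E$. As in [3], we put $\lambda_M(X)=r(X)+r(E-X)-r(E)+1$. Consider a tree whose internal vertices have degree three and whose leaves are the elements of $E$. Each edge displays a partition $(X,E-X)$, and the *width* of the tree is the largest $\lambda_M(X)$ so displayed. The least width of such a tree is the *branch-width* of $M$.

We use three known results. A set $W\subseteq E$ is *well-linked* if $\lambda_M(X)-1\ge\min(|W\cap X|,|W-X|)$ for all $X\subseteq E$.

**(2.1)** (Oum and Seymour [17, Section 5].) *A matroid of branch-width at least $w+2$ has a well-linked set of size $w$.*

**(2.2)** (Tutte [22].) *For disjoint $X,Y\subseteq E$, there is a minor $M'$ of $M$ on $X\cup Y$ with $\lambda_{M'}(X)=\min(\lambda_M(Z):X\subseteq Z\subseteq E-Y)$.*

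A *tangle of order $k$* is a family $\mathcal T$ of sets $X\subseteq E$ with $\lambda_M(X)<k$ such that:

- whenever $\lambda_M(X)<k$, either $X$ or $E-X$ is in $\mathcal T$;
- no three members of $\mathcal T$, not necessarily distinct, cover $E$; and
- $E-\{e\}\notin\mathcal T$ for each $e\in E$.

**(2.3)** (Robertson and Seymour [21]; see also [7].) *A matroid of branch-width $k\ge3$ has a tangle of order $k$.*

### Minors of Subspaces

For a subspace $L\subseteq\mathbf Q^E$, let $M(L)$ be the column-matroid of any matrix with kernel $L$. For disjoint $F,D\subseteq E$, we call
$$\{x|F : x\in L,\ x|D=0\}$$
a *minor* of $L$. Its matroid is $M(L)\setminus D/(E-F-D)$.

For a matrix $T$ with column set $X$ and row set $Y$, let $L(T)=\{(u,Tu):u\in\mathbf Q^X\}\subseteq\mathbf Q^{X\cup Y}$. If $T'$ is a submatrix of $T$, then $L(T')$ is a minor of $L(T)$. The same holds if $T'$ is the Schur complement of a non-singular submatrix $T[P,Q]$: set the coordinates in $P$ to zero and forget those in $Q$.

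A matching $G$ with $V(G)\subseteq E$ is a *matching minor* of $L$ if some minor of $L$ on $V(G)$ is defined by equations $x_e=s_fx_{e'}$, one for each edge $f=ee'$, with all $s_f\neq0$. A submatching of a matching minor is again a matching minor.

## 3 Linear Algebra and Lists

A *list system* for $L\subseteq\mathbf Q^E$ is a family $(D_e:e\in E)$ of finite sets of integers. It is *bounded by $\Delta$* if each $D_e\subseteq[-\Delta,\Delta]$. A *solution* is a vector $x\in L$ with $x_e\in D_e$ for all $e$.

In Sections 3–6, implied constants may depend computably on the fixed subspace and the fixed graph under discussion. We write $[N]=\{1,\dots,N\}$. For an integer matrix $A_0$, let $\|A_0\|$ be one plus the sum of the absolute values of its entries.

**Lemma 1.** *Let $L$ be the kernel of an integer matrix $A_0$ with no zero column. Given non-empty lists bounded by an integer $\Delta\ge1$, we can construct a non-negative instance $(A,b)$, with a column for each pair $(e,v)$ where $v\in D_e$, such that:*

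1. *$M(A)$ is a parallel extension of $M(A_0)$;*
2. *$m=O(1)$, $n=O(\Delta)$ and $d=\Theta(\Delta)$; and*
3. *the solutions of (IPF) are the incidence vectors of the sets $\{(e,x_e):e\in E\}$, where $x$ is a solution of the list system.*

*Proof.* Let $E=[\ell]$ and $w_e=(\ell+1)^\ell+(\ell+1)^{e-1}$. Suppose that $\sum q_ew_e=\sum w_e$ for non-negative integers $q_e$. Then $\sum q_e\le\ell$, and comparing digits in base $\ell+1$ gives $q=\mathbf 1$.

The row-space of $A_0$ contains a vector with no zero entry. Scale the columns so that this vector becomes $w$, and adjoin it as the first row. Clear denominators in the other rows and add multiples of $w$ to them. We obtain a non-negative integer matrix $A_1$, with first row $w$, whose kernel is $\{(s_ex_e)_{e\in E}:x\in L\}$ for some non-zero integers $s_e$.

Let $a_e$ be the columns of $A_1$, and let $K=\gamma\Delta$, where $\gamma\ge2\max|s_e|$ is an integer to be chosen. Column $(e,v)$ of $A$ is $(K+s_ev)a_e$, and $b=K\sum a_e$. Then (1) and (2) hold, and each solution of the list system gives a solution of (IPF).

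Conversely, let $z$ solve (IPF). Put $q_e=\sum_vz_{e,v}$ and $x_e=\sum_vvz_{e,v}$. The first row gives $\sum q_e\le2\sum w_e$. We also have
$$KA_1(q-\mathbf 1)=-A_1(s_ex_e)_{e\in E}.$$
The entries on the right are $O(\Delta)$, independently of $\gamma$, and those on the left are multiples of $K$. For a large enough constant $\gamma$, both sides therefore vanish. Hence $q=\mathbf 1$ and $x\in L$. ∎

### Gadgets

Let $G$ be a graph with $V(G)\subseteq E$. An *$N$-gadget* for $G$ in $L$ is a list system, together with a map $\pi_{e,f}:D_e\to[N]$ for each edge $f$ and each end $e$ of $f$, such that:

- each solution $x$ satisfies $\pi_{e,f}(x_e)=\pi_{e',f}(x_{e'})$ for every edge $f=ee'$, and so assigns a label to $f$; and
- every labelling $E(G)\to[N]$ arises from some solution.

We say that $L$ *carries $G$ with exponent $\gamma$* if, for every $N$, there is an $N$-gadget bounded by $O(N^\gamma)$. All our gadgets are explicit. After a finite search that does not depend on $N$, they can be written down in time polynomial in $N$, and the degree of the polynomial is an absolute constant.

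**Lemma 2.**

1. *Let $L'$ be obtained from $L$ by taking a minor, or by scaling coordinates by non-zero rationals. If $L'$ carries $G$ with exponent $\gamma$, then so does $L$.*
2. *If $L$ carries edge-disjoint graphs $G$ and $G'$ with exponents $\gamma$ and $\gamma'$, then it carries $G\cup G'$ with exponent $\gamma+\gamma'$.*

*Proof.* For scaling, rescale the lists and multiply them all by a common denominator.

Now let $L'=\{x|F:x\in L,\ x|D=0\}$. Choose a linear map that extends each vector of $L'$ to a vector of $L$ vanishing on $D$, and let $\mu$ be a common denominator of its coefficients. Multiply the lists on $F$ by $\mu$, and use the list $\{0\}$ on $D$. On each remaining coordinate allow all integers of absolute value at most a suitable multiple of $N^\gamma$. The solutions now restrict on $F$ to exactly the old solutions multiplied by $\mu$. This proves (1).

For (2), let $A_0$ be an integer matrix with kernel $L$. Let $(D_e)$ and $(D'_e)$ be the two list systems, the first bounded by $\Delta$. Put $B=2\Delta\|A_0\|+1$ and use the lists $D_e+BD'_e$. Each member of such a list decomposes uniquely. Moreover, $A_0(x+Bx')=0$ forces $A_0x=A_0x'=0$, since the entries of $A_0x$ have absolute value less than $B$. ∎

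In particular, $L$ carries each of its matching minors with exponent $1$.

## 4 Uniform Minors

In this section we show that any representation of a large uniform matroid carries all small graphs of maximum degree three. The idea is to find product sets on which one linear form is injective while several others take few values. It comes from the interference alignment schemes of Cadambe and Jafar [2] and Motahari et al. [16]. Those schemes need generic coefficients. Our coefficients are arbitrary rationals, so we replace genericity by a counting argument.

**Lemma 3.** *For each $q$ there is an integer $\nu$ such that, for any integers $\gamma_1,\dots,\gamma_q$, there is a set $V\subseteq\mathbf Z$ with $0,1\in V$, $|V|\le\nu$ and $|\gamma_1V+\dots+\gamma_qV|\le|V|^2$.*

*Proof.* Let $V_0=\{0,1\}$ and $V_{i+1}=V_i+\gamma_1V_i+\dots+\gamma_qV_i$. Each member of $V_i$ is a polynomial in $\gamma_1,\dots,\gamma_q$ of degree at most $i$, with coefficients in $\{0,\dots,(q+1)^i\}$. Hence
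$$\log_2|V_i|\le(i+1)^q\log_2(1+(q+1)^i).$$
If $|V_{i+1}|>|V_i|^2$ for all $i<j$, then $\log_2|V_j|\ge2^j$. So $|V_{i+1}|\le|V_i|^2$ for some $i$ that is bounded in terms of $q$. Take $V=V_i$. ∎

**Lemma 4.** *For each $s\ge2$ there is an integer $a\ge s$ with the following property. Suppose that every $s$ rows of an $a\times s$ integer matrix are linearly independent. Then there are distinct rows $g_1,\dots,g_s$ and finite sets $V_1,\dots,V_s\subseteq\mathbf Z$, each of size at least two, such that:*

1. *the map $u\mapsto g_j\cdot u$ is injective on $V_j^s$; and*
2. *the map $u\mapsto g_j\cdot u$ takes at most $|V_r|^2$ values on $V_r^s$ when $r\ne j$.*

*Proof.* For each set $I$ of $s-1$ rows, apply Lemma 3 to its $s(s-1)$ entries to get a set $V(I)$. Call a row *bad for $I$* if it is orthogonal to a non-zero vector in $(V(I)-V(I))^s$. A non-zero vector is orthogonal to at most $s-1$ rows, so at most $s\nu^{2s}$ rows are bad for $I$.

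For large $a$ we have $\binom a{s-1}s\nu^{2s}<\binom as$. Hence there is a set $J=\{g_1,\dots,g_s\}$ in which no $g_j$ is bad for $J-\{g_j\}$. Take $V_j=V(J-\{g_j\})$. ∎

**Lemma 5.** *Let $s$ and $a$ be as in Lemma 4, and let $G$ be a graph with $s$ vertices and maximum degree at most three. If $M(L)$ has a $U_{a,2a}$-minor, then $L$ carries a copy of $G$ with exponent $18$.*

*Proof.* In the corresponding minor of $L$, set $a-s$ coordinates to zero. We obtain $L(T)$ for an $a\times s$ matrix $T$ in which every $s$ rows are independent. By Lemma 2 we may assume that $T$ is integral, and then keep only the rows $g_1,\dots,g_s$ given by Lemma 4. Identify $V(G)$ with the columns of $T$.

By increasing $N$ by a factor of at most $2^s$, we may assume that $N=K^s$. We regard a label as a string of $s$ digits from $[K]$. Row $j$ will check the $j$th digit of every edge.

Give each vertex three slots, and assign its incident edges to distinct slots. Choose $t_j$ with $K^3\le|V_j|^{t_j}\le|V_j|K^3$, and identify $[K]^3$ with a subset $U_j$ of $V_j^{t_j}$. The ways of filling three slots with labels then correspond to the members of
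$$U=U_1\times\dots\times U_s\subseteq\mathbf Z^t,\qquad t=t_1+\dots+t_s,$$
where the $j$th block records the three $j$th digits. Put
$$S_j=\Big\{\sum_{i=1}^sg_{ji}u_i : u_1,\dots,u_s\in U\Big\}.$$

The $j$th block of a member of $S_j$ takes at most $K^{3s}$ values. By Lemma 4(2), each other block takes $O(K^6)$ values. Thus $|S_j|=O(N^9)$. By Lemma 4(1), the sum $\sum_ig_{ji}u_i$ determines the $j$th block of every $u_i$. Call the sum *consistent* if, for each edge of $G$, the $j$th digits in its two slots agree.

We now compress vectors to integers. Let $\Gamma$ be the set of non-zero differences between two members of $U$, or between two members of the same $S_j$. Then $|\Gamma|=O(N^{18})$, and the entries of its members are $O(1)$. Choose a prime $p=O(N^{18})$ that exceeds $|\Gamma|$ and the absolute values of these entries.

There is a vector $\varphi\in\mathbf Z^t$ with $\varphi\cdot v\not\equiv0\pmod p$ for all $v\in\Gamma$. Indeed, if we choose the coordinates of $\varphi$ in order, then each $v$ forbids just one residue, at its last non-zero coordinate. So $v\mapsto\varphi\cdot v\bmod p$ is injective on $U$ and on each $S_j$.

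The list of each column consists of the residues in $\{0,\dots,p-1\}$ of the numbers $\varphi\cdot u$ with $u\in U$. Such a residue determines $u$, and the maps $\pi_{e,f}$ read off its slots. The list of row $j$ consists of the integers of absolute value at most $p\sum_i|g_{ji}|$ that are congruent to $\varphi\cdot v$ for some consistent $v\in S_j$.

Suppose that the column coordinates encode $u_1,\dots,u_s$. The coordinate of row $j$ is then congruent to $\varphi\cdot\sum_ig_{ji}u_i$, so it lies in its list if and only if this sum is consistent. Hence the solutions correspond exactly to the fillings in which the two slots of each edge hold the same label. ∎

## 5 Matching Minors

We turn to matroids without a large uniform minor. Fix $a\ge2$. The bounds in this section depend on $a$, and all are computable.

Call a matrix $T$ *tame* if $M(L(T))$ has no $U_{a,2a}$-minor. Submatrices of tame matrices are tame. So are their transposes, since $U_{a,2a}$ is self-dual. A tame matrix has no $2a\times a$ submatrix in which every $a$ rows are independent.

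The first lemma is a matrix form of a covering bound of Geelen and Kabell [9].

**Lemma 6.** *For each $q$ there is an integer $\gamma$ such that the rows of any tame matrix with at most $q$ columns can be partitioned into at most $\gamma$ classes, each of rank less than $a$.*

*Proof.* Suppose first that there are exactly $a$ columns; we may assume that the rank is $a$. Extend a row basis to a maximal set $R$ of rows in which every $a$ rows are independent. Then $|R|<2a$, and every row is spanned by some $a-1$ members of $R$. This gives the partition. In general, take the common refinement of the partitions for all sets of $a$ columns. ∎

Let $\mu=2a-1$. For indexed sets $X_i$, we write $X_I=\bigcup_{i\in I}X_i$.

**Lemma 7.** *For each $q$, every tame matrix $T$ of sufficiently large rank has disjoint $\mu$-element sets of columns $X_1,\dots,X_q$, and disjoint $\mu$-element sets of rows $Y_1,\dots,Y_q$, such that $\operatorname{rank}T[Y_I,X_I]\ge|I|$ for all $I\subseteq[q]$.*

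*Proof.* By induction on $q$ we also find vectors $u_i$ and $v_i$, supported on $X_i$ and $Y_i$ respectively, such that $v_i^tTu_j\ne0$ exactly when $i=j$. This implies the rank condition.

Choose a non-singular $\mu\times\mu$ submatrix $T[Y_1,X_1]$. By Lemma 6, the other rows fall into boundedly many classes, each of rank less than $a$ on $X_1$. Likewise, the other columns fall into boundedly many classes, each of rank less than $a$ on $Y_1$. Since rank is subadditive, there are classes $Y'$ and $X'$ for which $T[Y',X']$ still has large rank.

The right kernel of $T[Y',X_1]$ and the left kernel of $T[Y_1,X']$ both have dimension at least $a$. Since $2a>\mu$ and $T[Y_1,X_1]$ is non-singular, they contain vectors $u_1$ and $v_1$ with $v_1^tTu_1\ne0$. Now apply induction to $T[Y',X']$. ∎

**Lemma 8.** *For each $s$, if $T$ is tame and has sufficiently large rank, then $L(T)$ has a matching minor with $s$ edges, each joining a row to a column.*

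*Proof.* Let $r=\mu(a-1)$, $t=s\mu(r+1)$ and $\ell=t(3r+1)$. Apply Lemma 7 with $q$ large, and put $\rho(I,J)=\operatorname{rank}T[Y_I,X_J]$. By Ramsey's theorem there is a set $H\subseteq[q]$, as large as we wish, with the following property. For $I,J\subseteq H$ with $|I\cup J|\le\ell$, the value $\rho(I,J)$ is unchanged by order-preserving injections of $I\cup J$ into $H$.

**Claim.** *Let $I,J\subseteq H$ be disjoint, with $|I\cup J|\le\ell$, and suppose that no member of $J$ lies between two members of $I$. Then $\rho(I,J)\le r$. If $|I|=r+1$, then $\rho(I-i,J)=\rho(I,J)$ for every $i\in I$. The same holds with rows and columns interchanged.*

To see this, move the members of $J$ that precede $I$ to the start of $H$, and the others to the end. Apply Lemma 6 to the columns $X_J$. If $|H|\ge\ell+\ell2^\gamma$, then there are $|I|$ indices $i\in H-J$ for which the sets $Y_i$ all meet the same classes. We may move $I$ to these indices. At most $\mu$ classes are involved, so $\rho(I,J)\le r$.

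If $|I|=r+1$, then a row basis of $T[Y_I,X_J]$ avoids some $Y_i$. All the pairs $(I-i,J)$ have the same order type, so the claim follows.

Now choose subsets
$$R_1<F_1<C_1<R_2<F_2<C_2<\dots<R_t<F_t<C_t$$
of $H$, with $|R_\alpha|=|C_\alpha|=r$ and $|F_\alpha|=r+1$. Let $R$, $F$ and $C$ be their respective unions. The claim gives $\rho(R,C)\le tr$.

Let $i\in F_\alpha$ and $j\in F_\beta$, where $\alpha\ne\beta$. Apply the claim to $(R_\alpha+i,C+j)$, and its transposed form to $(R,C_\beta+j)$. We get
$$\rho(R+i,C+j)=\rho(R,C+j)=\rho(R,C).\tag{1}$$

Let $T[P,Q]$ be a non-singular submatrix of $T[Y_R,X_C]$ of order $\rho(R,C)$, and let $S$ be its Schur complement in $T[P\cup Y_F,Q\cup X_F]$. By (1), $S$ is block diagonal, with one block of order $\mu(r+1)$ for each $F_\alpha$. Also
$$\operatorname{rank}S\ge\rho(F,F)-|P|\ge t(r+1)-tr=t.$$
So at least $s$ blocks are non-zero. Choosing one non-zero entry from each of $s$ such blocks gives the matching minor. ∎

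**Lemma 9.** *For each $q$, if $M(L)$ has sufficiently large branch-width and no $U_{a,2a}$-minor, then there are distinct elements $x_1,\dots,x_q,y_1,\dots,y_q$ with the following property. Whenever $i_1<\dots<i_r$ and $j_1<\dots<j_r$, the edges $x_{i_1}y_{j_1},\dots,x_{i_r}y_{j_r}$ form a matching minor of $L$.*

*Proof.* Let $t$ be the rank required by Lemma 8 for $s=q^2$. By (2.1) there is a large well-linked set $W$, which we order arbitrarily.

Consider a $2t$-element subset of $W$, with first half $X$ and second half $Y$. By (2.2) there is a minor $M'$ on $X\cup Y$ with $\lambda_{M'}(X)\ge t+1$. Both $X$ and $Y$ are then bases of $M'$. So the corresponding minor of $L$ is $L(T)$, where $T$ is a tame non-singular matrix with columns $X$ and rows $Y$. Lemma 8 gives a matching minor with $q^2$ edges between $X$ and $Y$. By the Erdős–Szekeres theorem, some $q$ of these edges form an order-preserving or an order-reversing matching. Colour the subset by the pairs of positions that these $q$ edges occupy.

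By Ramsey's theorem, $W$ has a subset $W'$ of size $2t(2q+1)$ whose $2t$-element subsets all have the same colour. For $i\in[2q]$, let $z_i$ be the $(2ti)$th element of $W'$. Put $x_i=z_i$ for $i\in[q]$. Put $y_j=z_{q+j}$ if the colour is order-preserving, and $y_j=z_{2q+1-j}$ otherwise.

Consider a matching as in the statement. There are at least $2t-1$ unused elements of $W'$ before $z_1$, after $z_{2q}$, and between consecutive $z_i$. We can therefore extend the ends of the matching to a $2t$-element subset of $W'$ in which they occupy the positions of $r$ edges of the colour. Hence it is a matching minor. ∎

## 6 The Main Result

For $h\ge2$, let $G_h$ be the graph with vertices $x_{ij}$ and $y_{ij}$, for $i,j\in[h]$, and with all edges of the three forms
$$x_{ij}y_{ij},\qquad x_{ij}y_{i,j+1},\qquad x_{ij}y_{i+1,j}.$$

**Theorem 5.** *There is a computable function $k(h)$ such that, if $L\subseteq\mathbf Q^E$ and $M(L)$ has branch-width at least $k(h)$, then $L$ carries a copy of $G_h$ with exponent $18$.*

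*Proof.* Take $a$ from Lemma 4 with $s=2h^2$. If $M(L)$ has a $U_{a,2a}$-minor, use Lemma 5. Otherwise apply Lemma 9 with $q=h^2$, ordering $[h]^2$ lexicographically. The edges of each of the three forms make an order-preserving matching, and hence a matching minor. By Lemma 2, $L$ carries their union with exponent $3$. ∎

The next reduction follows the standard grid encoding of cliques, as in [12].

**Theorem 6.** *Let $A_0$ be an integer matrix, with no zero column, such that $M(A_0)$ has branch-width at least $k(h)$. Given a simple graph $H$, we can construct a non-negative instance $(A,b)$ that is feasible if and only if $H$ has a clique of size $h$, and in which $M(A)$ is a parallel extension of $M(A_0)$. The running time and the numbers $m$, $n$ and $d$ are at most $f(A_0,h)|V(H)|^{\beta}$, where $f$ is computable and $\beta$ is an absolute constant.*

*Proof.* Take an $N$-gadget for $G_h$ in the kernel of $A_0$, where $N=|V(H)|^2$. Regard the labels as ordered pairs of vertices of $H$. Shrink the lists so as to impose the following conditions.

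- The edges at $x_{ij}$ all have the same label $(u,v)$. If $i=j$, then $u=v$; otherwise $u$ and $v$ are adjacent.
- At $y_{ij}$, the label of the edge from $x_{ij}$ has the same first component as that of the edge from $x_{i,j-1}$, and the same second component as that of the edge from $x_{i-1,j}$, whenever these edges exist.

In a labelling that meets these conditions, the label at $x_{ij}$ has the form $(u_i,u_j)$, and $u_1,\dots,u_h$ form a clique. Conversely, each clique gives such a labelling. So the list system has a solution exactly when $H$ has a clique of size $h$.

Now apply Lemma 1. (If some list is empty, first replace the system by the infeasible one in which one list is $\{1\}$ and the others are $\{0\}$.) ∎

*Proof (of Theorem 2).* Theorem 1 shows that (1) implies (2), and (2) implies (3). Suppose that (3) holds and (1) fails. Given $h$, enumerate $\mathcal M$ until a matroid of branch-width at least $k(h)$ appears, and find an integer representation $A_0$ by exhaustive search. The time spent depends only on $h$. Theorem 6 and the algorithm in (3) now test for a clique of size $h$ in time $f'(h)|V(H)|^{O(1)}$, with $f'$ computable. Hence $\mathrm{FPT}=\mathrm W[1]$. ∎

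*Proof (of Theorem 3).* Under ETH there is a $\delta>0$ such that 3-colourability of $v$-vertex graphs cannot be decided in $O(2^{\delta v})$ time [13]. Split the vertices into $h$ nearly equal groups. Form a graph $H$ on the proper 3-colourings of the groups by joining compatible colourings of different groups. Then $|V(H)|\le h3^{\lceil v/h\rceil}$, and the cliques of size $h$ correspond to the 3-colourings of the whole graph.

Take $k=k(h)$. By Theorem 6, an algorithm as in the statement would decide 3-colourability in $O(3^{\beta\max(\alpha,1)v/h})$ time, apart from the $9^{v/h}v^{O(1)}$ time needed to build $H$. This is impossible when $h$ is large in terms of $\alpha$. ∎

### The Hypotheses of Theorem 2

Let $M_q$ be the direct sum of $U_{q,2q}$ and $g(q)$ coloops, where $g$ is a rapidly growing computable function. These matroids have unbounded branch-width. The components of a column-matroid can be treated separately, so Lenstra's algorithm [14] solves (IPF) in polynomial time on the class $\{M_q:q\ge1\}$. Thus the closure hypothesis cannot be omitted.

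Now suppose that $\mathrm{FPT}=\mathrm W[1]$, and consider a non-negative instance with $2q$ parallel classes. After discarding redundant equations we may assume that $m\le2q$. Each class can contribute at most $d+1$ different vectors that are at most $b$, and dynamic programming finds them. We must choose one contribution from each class so that the sum is $b$.

Introduce a variable for each contribution, and one for each partial sum in each row. We get $O(q^2)$ constraints, each on at most three variables, over domains of size at most $d+1$. This is a clique problem with parameter $O(q^2)$, so it can be solved in time $f(q)(m+n+d)^{O(1)}$. If $g\ge f$, then (IPF) has a pseudopolynomial algorithm on the parallel extensions of the matroids $M_q$. So the assumption $\mathrm{FPT}\ne\mathrm W[1]$ is necessary.

## 7 Monotone Circuits

In this section we prove Theorem 4. The argument descends from the approximation method of Razborov [20] and Alon and Boppana [1]. It follows a path through the circuit, as in Garg, Göös, Kamath and Sokolov [6], and uses a subspace version of the dense sets of Göös et al. [10]. A tangle supplies the invariant that is maintained along the path.

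Let $A_0$ be an integer representation of $M$, with kernel $L$, and let $\ell=|E|$. Fix $\eta\in(0,1)$. Let $p$ be a prime large enough that $A_0$ also represents $M$ over $\mathbf F=\mathrm{GF}(p)$, and let $C$ be the kernel of $A_0$ over $\mathbf F$. By (2.3), $M$ has a tangle $\mathcal T$ of order $k$.

### Subspaces and Spread Sets

Write $z*u$ for the coordinatewise product. Call a subspace $U\subseteq C$ *large* if its codimension in $C$ is at most $k-2$. Define
$$Z(U)=\{z\in\mathbf F^E:z*U\subseteq C\},\qquad Z^*(U)=\{z\in Z(U):\operatorname{supp}z\in\mathcal T\}.$$

**Lemma 10.** *If $U$ is large, then $Z^*(U)$ is a subspace.*

*Proof.* Let $z\in Z(U)$ have support $X$. The map $u\mapsto z*u$ sends $U$ to vectors of $C$ supported on $X$. Its kernel consists of vectors of $C$ supported on $E-X$. Therefore
$$\dim U\le|E|-r(X)-r(E-X)=\dim C-\lambda_M(X)+1,$$
and so $\lambda_M(X)<k$.

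Now $0\in Z^*(U)$, and $Z(U)$ is a subspace. Let $z,z'\in Z^*(U)$ and $X=\operatorname{supp}(z+z')$. The sets $\operatorname{supp}z$, $\operatorname{supp}z'$ and $E-X$ cover $E$, so $E-X\notin\mathcal T$. Hence $X\in\mathcal T$. ∎

Let $t$ be a positive integer. A non-empty set $P\subseteq C^t$ is *$U$-spread* if it lies in a coset of $U^t$ and, for each proper subspace $U'$ of $U$, each coset of $(U')^t$ contains at most $p^{-\eta t}|P|$ members of $P$. Put $\delta=p^{-(1-\eta)(k-1)t}$.

**Lemma 11.** *If $X\subseteq C^t$ and $|X|>\delta|C^t|$, then $X$ contains a $U$-spread set for some large $U$.*

*Proof.* Choose a subspace $U\subseteq C$, of codimension $j$ say, and a coset $S$ of $U^t$, so as to maximize $|X\cap S|p^{\eta jt}$. Then $X\cap S$ is $U$-spread. Also $|X|\le|X\cap S|p^{\eta jt}\le p^{-(1-\eta)jt}|C^t|$, so $j<k-1$. ∎

### The Instances

A basis of the lattice $L\cap\mathbf Z^E$ reduces modulo $p$ to a basis of $C$. So there is an integer $\gamma$, depending only on $A_0$, such that each vector of $C$ lifts to an integer vector of $L$ with entries in $[-\gamma p,\gamma p]$. Put $B=2\gamma p\|A_0\|+1$, and give every element the list
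$$D=\Big\{\sum_{\tau=1}^{t}B^{\tau-1}v^\tau : v^\tau\in\mathbf Z,\ |v^\tau|\le\gamma p\Big\}.$$
Let $(A,b)$ be the instance given by Lemma 1. Then $d=\Theta(B^t)$ and $n=O(d)$.

As in Lemma 2, the $t$ digit vectors of any solution lie in $L$. They reduce modulo $p$ to a member $x=(x^1,\dots,x^t)$ of $C^t$, and every member of $C^t$ arises in this way. For each $x\in C^t$ fix such a solution, and let $\xi^x$ make exactly its $\ell$ columns available. Then $f_{A,b}(\xi^x)=1$.

We next define infeasible inputs. Since $\mathbf 1\notin Z^*(C)$, there is a vector $\kappa\in\mathbf F^E$ that is orthogonal to $Z^*(C)$ and whose entries sum to $1$. Define the following constants, which do not depend on $t$:
$$\sigma=\tfrac12p^{-\ell},\qquad j_0=\lceil5\ell/\eta\rceil,\qquad Q=\sigma^{-\ell}(p^\ell+j_0),\qquad J=\ell Q+1.$$
Given $y=(y_1,\dots,y_J)$, with each $y_i\in(C^\perp)^t$, put
$$\theta_i(x)=\kappa+\sum_{\tau=1}^tx^\tau*y_i^\tau\qquad(x\in C^t,\ i\in[J]).$$
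These vectors have three properties.

(a) The entries of $\theta_i(x)$ sum to $1$.

(b) If $z\in Z(U)$, then $z\cdot\theta_i(x)$ is constant on each coset of $U^t$.

(c) If $z\in Z^*(C)$, then $z\cdot\theta_i(x)=0$.

The entry $\theta_i(x)_e$ depends on $x$ only through $(x^1_e,\dots,x^t_e)$, so it can be evaluated on the digits of any $v\in D$. Let $\xi^y$ make column $(e,v)$ available when this entry is non-zero for at most $Q$ indices $i$. By (a), any solution produces at least $J>\ell Q$ non-zero entries in total. Hence $f_{A,b}(\xi^y)=0$.

### The Lower Bound

*Proof (of Theorem 4).* Let $t$ be large, and suppose that $f_{A,b}$ has a monotone real circuit of size at most $1/(2\delta)$. For a node $g$, write $g(x)$ and $g(y)$ for its values on $\xi^x$ and $\xi^y$.

**Assigning spread sets.** Start with $X=C^t$, and process the nodes in topological order. At node $g$, *retain* $x\in X$ if there are a large subspace $U$ and a $U$-spread set $P\subseteq X$ such that $x\in P$ and $x$ minimizes $g$ over $P$. Fix such a pair $(U_g(x),P_g(x))$ for each retained $x$. Then delete the other members of $X$.

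The deleted set contains no $U$-spread set with $U$ large, since a minimizer of $g$ on such a set would have been retained. By Lemma 11, at most $\delta|C^t|$ vectors are deleted at each node. So at least half of $C^t$ is retained throughout. Note that every member of $P_g(x)$ was retained at all nodes before $g$.

**Choosing $y$.** Let $K$ be twice the number of subspaces of $C$. Let $(U,P)$ be either $(C,C^t)$ or one of the pairs $(U_g(x),P_g(x))$; in either case $P$ is $U$-spread. For a node $g'$, a large subspace $U'$ and a real number $\alpha$, put
$$P'=\{x'\in P: x'\text{ is retained at }g',\ U_{g'}(x')=U',\ g'(x')>\alpha\}.$$
Call $(U,P')$ a *test* if $|P'|\ge|P|/K$. Both $|C^t|$ and the number of nodes are at most $p^{\ell t}$, so there are $O(p^{4\ell t})$ tests.

Let $\chi$ be a non-trivial additive character of $\mathbf F$. Call $i\in[J]$ *bad* for a test $(U,P')$ if there are $z_1,\dots,z_i\in\mathbf F^E$, with $z_i\notin Z(U)$, such that
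$$\Big|\mathbf E_{x\in P'}\,\chi\Big(\sum_{j\le i}z_j\cdot\theta_j(x)\Big)\Big|\ge p^{-\ell J}.\tag{2}$$

Choose $y$ uniformly at random. Fix $y_1,\dots,y_{i-1}$ and $z_1,\dots,z_i$, with $z_i\notin Z(U)$. Then $U''=\{u\in U:z_i*u\in C\}$ is a proper subspace of $U$. Expand the square of the left side of (2) and average over $y_i$. The result is at most
$$\Pr_{x,x'\in P'}\big[x-x'\in(U'')^t\big]\le Kp^{-\eta t}.$$

By Markov's inequality and a union bound over $z_1,\dots,z_i$, the index $i$ is bad with probability $O(p^{-\eta t})$, whatever the values of $y_1,\dots,y_{i-1}$. So a given test has at least $j_0$ bad indices with probability $O(p^{-5\ell t})$. We may therefore fix $y$ so that every test has fewer than $j_0$ bad indices.

**Claim 1.** *Let $(U,P')$ be a test, let $x\in P'$, and let $I$ be the set of indices that are not bad. For $i\in I$, let $\zeta_i\in\mathbf F^E$ be such that $\zeta_i-\theta_i(x)$ is orthogonal to $Z(U)$. Then some $x'\in P'$ has $\theta_i(x')=\zeta_i$ for all $i\in I$.*

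The proportion of such $x'$ is
$$p^{-\ell|I|}\sum_{(z_i:i\in I)}\mathbf E_{x'\in P'}\,\chi\Big(\sum_{i\in I}z_i\cdot(\theta_i(x')-\zeta_i)\Big).$$
By (b), an index with $z_i\in Z(U)$ contributes zero to the inner sum. So the terms in which all $z_i\in Z(U)$ equal $1$. In any other term, the last index with $z_i\notin Z(U)$ is not bad, so the term has modulus less than $p^{-\ell J}$. There are fewer than $p^{\ell J}$ such terms. Hence the proportion is positive, which proves Claim 1.

**The invariant.** For a subspace $Z\subseteq\mathbf F^E$, let $N_Z(x)$ be the number of indices $i$ for which $\theta_i(x)$ is not orthogonal to $Z$. For large $U$, call $(x,U)$ *safe* if
$$N_Z(x)\le Q(1-\sigma^{\dim Z})\quad\text{for every subspace }Z\subseteq Z^*(U).$$
By (b), safety depends on $x$ only through the coset $x+U^t$. By (c), $(x,C)$ is always safe.

**Claim 2.** *Let $(U,P')$ be a test, let $x\in P'$, and let $U'$ be large. If $(x,U)$ is safe, then $(x',U')$ is safe for some $x'\in P'$.*

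Let $Z_0=Z(U)\cap Z^*(U')$, which is a subspace of $Z^*(U)$. Let $\psi_i$ be the functional $z\mapsto z\cdot\theta_i(x)$ on $Z_0$. We extend each $\psi_i$ to $Z^*(U')$ as follows. If $\psi_i=0$, extend it by zero. For each non-zero functional $\psi$, distribute the indices with $\psi_i=\psi$ as evenly as possible among the extensions of $\psi$.

Choose $\zeta_i\in\mathbf F^E$ that induces the chosen extension on $Z^*(U')$ and induces the same functional as $\theta_i(x)$ on $Z(U)$. This is possible because the two functionals agree on $Z_0$. Let $x'$ be given by Claim 1.

Consider a subspace $Z\subseteq Z^*(U')$ of dimension $r$. If $Z\subseteq Z_0$, then $N_Z(x')=N_Z(x)$, and the required bound holds. Otherwise $\dim(Z\cap Z_0)\le r-1$.

Exactly $N_{Z_0}(x)-N_{Z\cap Z_0}(x)$ of the functionals $\psi_i$ are non-zero and vanish on $Z\cap Z_0$. Each has at most $p^\ell$ extensions, and at least one of these vanishes on $Z$. Allowing $p^\ell$ for rounding and $j_0$ for the bad indices, we get
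$$\begin{aligned}
N_Z(x')&\le N_{Z_0}(x)-p^{-\ell}\big(N_{Z_0}(x)-N_{Z\cap Z_0}(x)\big)+p^\ell+j_0\\
&\le(1-p^{-\ell})Q+p^{-\ell}Q(1-\sigma^{r-1})+Q\sigma^\ell\\
&=Q(1-2\sigma^r+\sigma^\ell)\\
&\le Q(1-\sigma^r).
\end{aligned}$$
This proves Claim 2.

**Following a path.** Call a node $g$ *active* if there is a vector $x$, retained at $g$, such that $g(x)>g(y)$ and $(x,U_g(x))$ is safe.

The output node $g$ is active. Indeed, $g(x)=1>0=g(y)$ for all $x$, and at least half of $C^t$ is retained at $g$. The vectors with the most frequent value of $U_g$ give a test $(C,P')$, and Claim 2 applies.

Suppose that a gate $g$ is active, with witness $x$. Every $x'\in P_g(x)$ has $g(x')>g(y)$. By monotonicity, $g'(x')>g'(y)$ for one of the two predecessors $g'$ of $g$. Choosing the most frequent pair $(g',U_{g'}(x'))$ gives a test $(U_g(x),P')$ with threshold $\alpha=g'(y)$. By Claim 2, $g'$ is active.

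It follows that some input node $g$ is active, with witness $x$ say. Let $g$ correspond to the column $(e,v)$, and put $U=U_g(x)$. Then $g(y)=0$, while $g$ equals $1$ throughout $P_g(x)$. So $P_g(x)$ lies in a single coset of $\{u\in U:u_e=0\}^t$. Since $P_g(x)$ is $U$-spread, every $u\in U$ has $u_e=0$.

The unit vector at $e$ therefore lies in $Z(U)$. Since $k\ge3$, we have $\{e\}\in\mathcal T$, so this vector lies in $Z^*(U)$. By safety, $\theta_i(x)_e\neq0$ for at most $Q$ indices $i$. Thus $\xi^y$ makes $(e,v)$ available, which contradicts $g(y)=0$.

Hence, for large $t$, every monotone real circuit for $f_{A,b}$ has size greater than $\frac12p^{(1-\eta)(k-1)t}$. We may choose $p$ so large that $B\le p^{1+\eta}$. The size is then $\Omega(d^{(k-1)(1-\eta)/(1+\eta)})$, and taking $\eta$ small completes the proof. ∎
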